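# A Gale–Nikaido theorem on $\mathbb R^n$ for products of circular cones under $H$-differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal L\subseteq\mathbb R^n$ be a Cartesian product of circular cones and half-lines. A matrix has the Lipschitzian GUS-property on $\mathcal L$ if its linear complementarity problem has exactly one solution for every constant vector, and this solution is a Lipschitz function of that vector. For the orthant these are the $P$-matrices. Suppose that $F:\mathbb R^n\to\mathbb R^n$ has, at every point of $\mathbb R^n$, an $H$-differential consisting of such matrices. We prove that $F$ is one-to-one and that each of its complementarity problems over $\mathcal L$ has at most one solution. No growth, properness or uniformity condition is imposed, and $F$ need not be locally Lipschitz. For a single circular cone, the hypothesis says that each matrix is positive on the boundary of the cone and has an inverse that is positive on the boundary of the dual cone. For continuously differentiable $F$, the hypothesis is necessary and sufficient for the solutions of all translated problems to be unique and locally Lipschitz in the data.

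**Keywords** Circular cone · Second-order cone · $H$-differentiable · Global univalence · GUS-property

**Mathematics Subject Classification** 26B10 · 49J52 · 47H11 · 90C33

## 1 Introduction

Uniqueness for complementarity problems is well understood over the nonnegative orthant. The linear problem is uniquely solvable for all constant vectors exactly when its matrix is a $P$-matrix. Moreover, this criterion passes from the linearizations to the nonlinear problem. By the theorem of Gale and Nikaido [8], a differentiable mapping on a rectangle whose Jacobians are $P$-matrices is one-to-one. It is in fact a $P$-function [15], so that on the orthant its complementarity problem has at most one solution. Nothing has to be assumed about the behavior of the mapping at infinity. Gowda and Ravindran [9] introduced $H$-differentiability to extend this principle to nonsmooth mappings; see also [19].

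In this paper we establish the principle for the circular cones

$$\mathcal L_\theta:=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\},\qquad 0<\theta<\tfrac{\pi}{2},$$

and their products. The case $\theta=\pi/4$ is the second-order cone $\mathcal K^n$. Let $\mathcal L\subseteq\mathbb R^n$ be a product of half-lines and circular cones of arbitrary dimensions and angles. For $F:\mathbb R^n\to\mathbb R^n$ and $a,q\in\mathbb R^n$, we consider the circular cone complementarity problem (CCCP)

$$x-a\in\mathcal L,\qquad F(x)+q\in\mathcal L^*,\qquad \langle x-a,F(x)+q\rangle=0, \tag{1}$$

and denote its solution set by $S(a,q)$. The standard problem has $a=0$.

Zhou, Chang and Chen [22] studied the CCCP under $H$-differentiability, with monotonicity-type assumptions on the $H$-differentials. As a purpose of that theory, they named the characterization of $P$- and $P_0$-properties for non-Lipschitz second-order cone problems. The linear side of this program has been studied in depth. The $P$-property and the globally uniquely solvable (GUS) property on Euclidean Jordan algebras are treated in [11,12], and matrix criteria for the second-order cone are given in [14,21]. Nonlinear $P$-properties were introduced by Tao and Gowda [20]. The available nonlinear conditions, such as the trace-$P$ property [13] and uniform nonsingularity [2], are inequalities imposed on *all pairs* of points, and the Cartesian $P$-property [1] is stronger than unique solvability already for matrices. Global inversion theorems of Hadamard type [17] start from derivatives, but they need properness or a bound on the inverse derivatives. To our knowledge, the literature does not answer the following question for these nonpolyhedral cones: if every linearization of $F$ is uniquely and stably solvable, can (1) have two solutions?

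We show that it cannot. If $F$ has at every point of $\mathbb R^n$ an $H$-differential consisting of matrices with the Lipschitzian GUS-property, then $F$ is one-to-one and (1) has at most one solution (Theorem 5.1). On products of second-order cones, $F$ then has the $P$-property of [20]. For the orthant we recover the Gale–Nikaido theorem on $\mathbb R^n$ in the nonsmooth form of [9].

The classical proof truncates to a rectangle and uses induction on its faces. That approach is not available here, since injectivity can fail when the hypothesis holds only on a half-space (Example 5.1). Eigenvalue information is not enough either. In the plane, the absence of nonpositive real eigenvalues implies injectivity [5], but this fails in high dimensions [18].

Our proof treats all the mappings $F+Q_w$ simultaneously, where $Q_w$ is the quadratic representation of an interior point $w$. We first show that $F+Q_w$ lifts every line of direction $w$ completely. The reason is that a lift which escaped to infinity could be traced back to its starting point by varying $w$. Next, whether two points lie on one lifted line is unchanged by continuous deformation. We use this invariance, with a base point tending to infinity, to exclude a second preimage. Surjectivity follows, and it permits an induction over the factors of $\mathcal L$.

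As in [22], one has $\mathcal L_\theta=A^{-1}\mathcal K^n$ and $\mathcal L_\theta^*=A\mathcal K^n$ with $A=\operatorname{diag}(\tan\theta,I)$. Applying this blockwise and replacing $F$ by $A^{-1}F(A^{-1}\cdot)$, we may work with

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r},\qquad \mathcal K^1:=\mathbb R_+ .$$

We close this section with some notation. We write $\Omega:=\operatorname{int}\mathcal K$, and $x\preceq y$ means $y-x\in\mathcal K$. All norms are Euclidean. For Brouwer degree and invariance of domain we refer to [3].

## 2 Preliminaries

This section expresses the hypothesis in the geometric form that the proofs use.

**Definition 2.1** ([9]) A nonempty set $T_F(x)\subseteq\mathbb R^{n\times n}$ is an *$H$-differential* of $F$ at $x$ if every sequence $x^j\to x$ has a subsequence along which
$$F(x^j)-F(x)=M(x^j-x)+o(\|x^j-x\|)$$
for some $M\in T_F(x)$.

**Definition 2.2** ([11,12]) A matrix $M$ has the *Lipschitzian GUS-property* if, for $F(x)=Mx$, the mapping $q\mapsto S(0,q)$ is single-valued and Lipschitz on all of $\mathbb R^n$.

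We need some Jordan algebra. For a single cone $\mathcal K^n$ with $n\ge2$, put

$$e:=(1,0),\qquad J:=\operatorname{diag}(1,-I),\qquad [x,y]:=\langle x,Jy\rangle,\qquad \det x:=[x,x].$$

Every $x$ can be written as $\lambda_1(x)c_1+\lambda_2(x)c_2$, where $\lambda_{1,2}(x)=x_1\mp\|x_2\|$, $c_{1,2}=\frac12(1,\mp\bar x_2)$, and $\bar x_2$ is a unit vector with $x_2=\|x_2\|\bar x_2$. Thus $\det x=\lambda_1(x)\lambda_2(x)$ and $Jc_1=c_2$. The functions $\lambda_i$ are $\sqrt2$-Lipschitz. Powers of $x$ are taken through the spectral values. The quadratic representation is

$$Q_w:=2ww^T-(\det w)J .$$

It satisfies $Q_wJQ_w=(\det w)^2J$, and $Q_tc_i=t_i^2c_i$ when $t=t_1c_1+t_2c_2$.

On a half-line $Q_w=w^2$, and on $\mathcal K$ the objects $e$, $Q_w$ and the powers are defined blockwise. For $w\in\Omega$, the matrix $Q_w$ is symmetric positive definite and maps $\mathcal K$ onto itself. For $w,t\in\Omega$ we have [4]

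$$Q_{w^{1/2}}^2=Q_w,\quad Q_{w^{1/2}}e=w,\quad Q_w^{-1}=Q_{w^{-1}},\quad Q_{Q_wt}=Q_wQ_tQ_w,\quad (Q_wt)^{-1}=Q_w^{-1}t^{-1}. \tag{2}$$

For any $X,Y\in\Omega$ there is a scaling point $w\in\Omega$ with $Q_wX=Y$ [16].

Now define

$$\mathcal C:=\{(X,Y)\in\mathcal K\times\mathcal K\mid\langle X,Y\rangle=0\},\qquad \mathcal Z:=\operatorname{cl}(\mathcal C-\mathcal C).$$

The closed cone $\mathcal Z$ is the product of the corresponding sets of the factors. It is invariant under negation and under exchange of its two components. For $\mu\ge0$ we use the familiar smoothing [7]

$$z_\mu^\pm:=\tfrac12\big((z^2+4\mu e)^{1/2}\pm z\big).$$

The mapping $z\mapsto(z_0^+,z_0^-)$ is a bijection from $\mathbb R^n$ onto $\mathcal C$. For $\mu>0$ we have $z^+_\mu\in\Omega$ and $z_\mu^-=\mu(z_\mu^+)^{-1}$.

**Lemma 2.1**

*(a) The pairs $(h,0)$, $(0,h)$ and $(h,-Q_wh)$ belong to $\mathcal C-\mathcal C$ for all $h\in\mathbb R^n$ and $w\in\Omega$.*

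*(b) For $X,X'\in\Omega$ and $\mu>0$, there is $w\in\Omega$ with $\mu X^{-1}-\mu X'^{-1}=-Q_w(X-X')$.*

*(c) Let $\mathcal K=\mathcal K^n$, $n\ge2$. If $0\ne u\in\partial\mathcal K$ and $\langle u,y\rangle\le0$, then $(u,y)\in\mathcal Z$. Moreover, every $(h,y)\in\mathcal Z$ satisfies*

$$\langle h,y\rangle\le0,\qquad 0\le\det h\,\det y\le\langle h,y\rangle^2. \tag{3}$$

*Proof* (a) The first two pairs belong to $\mathcal C-\mathcal C$ because $\mathcal K-\mathcal K=\mathbb R^n$. With $R=Q_{w^{1/2}}$ and $z=Rh$, the third equals $(R^{-1}z_0^+,Rz_0^-)-(R^{-1}z_0^-,Rz_0^+)$.

(b) Choose $w$ with $Q_wX=\mu X'^{-1}$. Taking inverses gives $Q_wX'=\mu X^{-1}$, and we subtract.

(c) If $\langle u,y\rangle<0$, then $tJu-y\in\mathcal K$ for large $t$, and $(u,y)=(u,tJu)-(0,tJu-y)$. The case $\langle u,y\rangle=0$ follows by closure.

Letting $\mu\downarrow0$ in (b), we see that the pairs $(h,y)=(h,-Q_wh)$ are dense in $\mathcal Z$. For such a pair and $z=Q_{w^{1/2}}h$, we have $\langle h,y\rangle=-\|z\|^2$ and $\det h\det y=(\det z)^2$. This gives (3). □

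The next proposition is close to the linear criteria in [12,21]. We include a proof because we need this exact form.

**Proposition 2.1**

*(a) A matrix $M$ has the Lipschitzian GUS-property on $\mathcal K$ if and only if $(h,Mh)\in\mathcal Z$ implies $h=0$.*

*(b) For $\mathcal K=\mathcal K^n$, $n\ge2$, this holds if and only if $M$ is nonsingular and*

$$\langle u,Mu\rangle>0,\quad \langle u,M^{-1}u\rangle>0\qquad\text{for all }0\ne u\in\partial\mathcal K. \tag{4}$$

*Proof* (a) A pair $(X,Y)\in\mathcal C$ gives a solution $X$ for $q=Y-MX$. Hence the solution mapping is single-valued and $L$-Lipschitz on its domain exactly when $\|h\|\le L\|y-Mh\|$ for all $(h,y)\in\mathcal Z$. By compactness, such an $L$ exists exactly when the stated implication holds. In that case $z\mapsto z_0^--Mz_0^+$ is continuous, one-to-one and positively homogeneous. Its range is an open cone containing $0$, so every $q$ admits a solution.

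(b) Necessity follows from Lemma 2.1(a), (c) and the symmetry of $\mathcal Z$. Conversely, assume (4) and put $N=JM$. Finsler's lemma [6] states that a quadratic form which is positive on the nonzero zeros of a second one becomes positive definite after subtracting a suitable multiple of the second. So there are $\alpha,\beta\in\mathbb R$ with

$$[h,Nh]>\alpha\det h,\qquad [h,Nh]>\beta\det(Nh)\qquad(h\ne0). \tag{5}$$

For $k=N(1,\omega)$, the field $\omega\mapsto k_2-k_1\omega$ points strictly inward on the unit sphere. By Brouwer's theorem it has a zero in the open ball, so $Nv=\tau v$ for some $v\in\Omega$. Likewise $JM^T$ has an eigenvector $v'\in\Omega$.

Suppose that $(h,Mh)\in\mathcal Z$ with $h\ne0$. Then (3) and (5) give $\alpha\beta>1$. If $\alpha,\beta>0$, then (5) at $v$ gives $\alpha<\tau<1/\beta$, a contradiction. If $\alpha,\beta<0$, take $d\neq0$ in the hyperplane $[v',d]=0$. This hyperplane is $N$-invariant, and $[\cdot,\cdot]$ is negative definite on it. Now (5) gives $[d,Nd]^2>\alpha\beta\det d\det(Nd)$, contrary to the Cauchy–Schwarz inequality. □

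The proofs below use only the following pointwise property of $F$.

**Definition 2.3** A mapping $F:\mathbb R^n\to\mathbb R^n$ is *admissible* if for every $x$ there are $c,\delta>0$ such that

$$\operatorname{dist}\big((\Delta x,\Delta F),\mathcal Z\big)\ge c\,\|(\Delta x,\Delta F)\|\qquad\text{whenever }\|\Delta x\|\le\delta, \tag{6}$$

where $\Delta F=F(x+\Delta x)-F(x)$. For $w\in\Omega$ we write $F_w:=F+Q_w$.

*Remark 2.1* (i) The constants $c$ and $\delta$ may depend on $x$ in an arbitrary way.

(ii) By Lemma 2.1(a), the left side of (6) is at most $\|\Delta x\|$ and at most $\|\Delta F+Q_w\Delta x\|$. In particular, an admissible mapping is calm at every point, and hence continuous.

(iii) If $F$ is admissible, so are $F(\cdot+a)+q$, $-F(-\,\cdot)$, and $R^{-1}F(R^{-1}\cdot)$ for $R=Q_{w^{1/2}}$. The last transformation reduces statements about $F_w$ to the case $w=e$.

**Lemma 2.2**

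*(a) If $F$ has at every point an $H$-differential consisting of matrices with the Lipschitzian GUS-property, then $F$ is admissible.*

*(b) If $F$ is admissible, then $\Theta(x,w):=(F_w(x),w)$ is a local homeomorphism of $\mathbb R^n\times\Omega$.*

*Proof* (a) Suppose that (6) fails at $x$ for $c=\delta=1/j$, at an increment $\Delta x^j$. Along a subsequence, $\Delta x^j/\|\Delta x^j\|\to h$ and $\Delta F^j/\|\Delta x^j\|\to Mh$ with $M\in T_F(x)$. Then $(h,Mh)\in\mathcal Z$, contrary to Proposition 2.1(a).

(b) By (6) and Lemma 2.1(a), we have $t\Delta F+Q_w\Delta x\ne0$ for $0\le t\le1$ and $0<\|\Delta x\|\le\delta$. So every point is isolated in its fiber of $F_w$, and its index equals that of $Q_w$, namely $1$.

Given $(x_0,w_0)$, take a small ball $B$ about $x_0$. For $(q,w)$ near $\Theta(x_0,w_0)$, the degree of $F_w$ on $B$ at $q$ is $1$. Since all indices equal $1$, there is exactly one preimage in $B$. Thus $\Theta$ is locally one-to-one, and invariance of domain completes the proof. □

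## 3 Lifted lines

Throughout this section, $\mathcal K=\mathcal K^n$ with $n\ge2$, and $F$ is admissible. We put $G:=JF$.

**Lemma 3.1**

*(a) If $u\ne0$ and $\det u=0$, then $t\mapsto\langle u,F(x+tu)\rangle$ is strictly increasing for every $x$.*

*(b) Fix $w\in\Omega$. If $\|x^j\|\to\infty$ and $F_w(x^j)$ is bounded, then the distance from $x^j$ to $\{u\mid\det u=0\}$ tends to infinity.*

*Proof* (a) We may assume $u\in\partial\mathcal K$. The function is continuous. By (6) and Lemma 2.1(c), its value at any $t$ is smaller than its values immediately to the right of $t$. So its maximum over a compact interval is attained only at the right endpoint.

(b) Otherwise, along a subsequence, $x^j=b^j+u^j$ with $b^j$ bounded and $\det u^j=0$. By (a),
$$\langle u^j,Q_wu^j\rangle\le\langle u^j,F_w(x^j)-F_w(b^j)\rangle=O(\|u^j\|).$$
Hence $u^j$ is bounded, a contradiction. □

The next lemma shows how an equation $y+Q_wh=\sigma w$ can be deformed to one with zero right side, while $h$ and $y$ stay fixed.

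**Lemma 3.2** *Suppose that $y+Q_wh=\sigma w$ with $w\in\Omega$. Let $\lambda_1,\lambda_2$ be the spectral values of $Q_{w^{1/2}}h$, and put $m_i:=\lambda_i(\lambda_i-\sigma)$.*

*(a) We have $m_1+m_2=-2\langle h,y\rangle$ and $m_1m_2=\det h\det y$.*

*(b) If $m_1,m_2>0$, there is a continuous path $w(s)\in\Omega$, $s\in\mathbb R$, with $w(\sigma)=w$ and $y+Q_{w(s)}h=s\,w(s)$.*

*(c) If $m_1,m_2\ge1$, this path satisfies $\exp(-|s-\sigma|)\,w\preceq w(s)\preceq\exp(|s-\sigma|)\,w$.*

*Proof* Let $R=Q_{w^{1/2}}$ and $Rh=\sum\lambda_ic_i$. Then $R^{-1}y=\sum(\sigma-\lambda_i)c_i$, which gives (a).

For (b), let $\ell_i(s)$ be the root of $\ell(\ell-s)=m_i$ that has the sign of $\lambda_i$. Put $t_i(s)=\ell_i(s)/\lambda_i>0$ and $w(s)=R\sum t_i(s)c_i$. Then $t_i(\sigma)=1$, and (2) yields
$$R^{-1}\big(y+Q_{w(s)}h-sw(s)\big)=\sum_i\big(\sigma-\lambda_i+t_i^2\lambda_i-st_i\big)c_i=\sum_i\frac{\ell_i^2-s\ell_i-m_i}{\lambda_i}\,c_i=0 .$$
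Finally, $|(\log t_i)'(s)|=(s^2+4m_i)^{-1/2}$, which proves (c). □

**Theorem 3.1** *For every $a\in\mathbb R^n$ there is a unique continuous mapping $\xi_a:\Omega\times\mathbb R\to\mathbb R^n$ with*

$$\xi_a(w,0)=a,\qquad F_w(\xi_a(w,\sigma))=F_w(a)+\sigma w. \tag{7}$$

*Proof* By Remark 2.1(iii), we may assume $a=0$ and $F(0)=0$, and consider only $\sigma\ge0$. We use the standard properties of path lifting for the local homeomorphism $\Theta$. Two lifts of a path that agree at one point coincide. For each $w$, equation (7) has a maximal continuous solution $\xi(w,\cdot)$ on an interval $[0,\sigma^*(w))$. The set $U=\{(w,\sigma)\mid0\le\sigma<\sigma^*(w)\}$ is relatively open, and $\xi$ is continuous on it. If $\sigma^*(w)<\infty$, then $\|\xi(w,\sigma)\|\to\infty$ as $\sigma\uparrow\sigma^*(w)$, because an accumulation point would allow the lift to be extended.

Fix $T>0$ and consider the compact set
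$$D:=\{(w,\sigma)\mid \sigma\ge0,\ \exp(\sigma-T)\,e\preceq w\preceq\exp(T-\sigma)\,e\}.$$
It suffices to show that $D\subseteq U$. If not, choose $(w,\sigma^*)\in D\setminus U$ with $\sigma^*$ minimal. Then $\sigma^*=\sigma^*(w)$.

By Lemma 3.1(b), both spectral values of $Q_{w^{1/2}}\xi(w,\sigma)$ tend to infinity in absolute value as $\sigma\uparrow\sigma^*$. So we can fix $\sigma<\sigma^*$ such that $x:=\xi(w,\sigma)\ne0$ and Lemma 3.2(c) applies to $(h,y)=(x,F(x))$. The resulting path $(w(s),s)$, $0\le s\le\sigma$, stays in $D$. By the minimality of $\sigma^*$, it stays in $U$.

Both $s\mapsto(x,w(s))$ and $s\mapsto(\xi(w(s),s),w(s))$ are lifts of $s\mapsto(sw(s),w(s))$, and they agree at $s=\sigma$. Hence $x=\xi(w(0),0)=0$, a contradiction. □

**Definition 3.1** For $a\in\mathbb R^n$ let
$$E_a:=\{(x,w)\in\mathbb R^n\times\Omega\mid F_w(x)-F_w(a)=\sigma w\text{ for some }\sigma\in\mathbb R\}.$$
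An element $(x,w)\in E_a$ is *linked to $a$* if $x=\xi_a(w,\sigma)$ for this $\sigma$. Two points $a,x$ are *opposed* if $h=x-a$ and $k=G(x)-G(a)$ satisfy
$$[h,k]<0\quad\text{and}\quad\det h\,\det k>0 .$$

We record two facts about these notions. First, the formula for $Q_w$ gives

$$(x,w)\in E_a\iff k-(\det w)\,h\in\mathbb R\,Jw. \tag{8}$$

Hence, if $\gamma>0$ and $\det(k-\gamma h)>0$, there is exactly one $w\in\Omega$ with $\det w=\gamma$ and $(x,w)\in E_a$. We call $(x,w)$ the *element of level $\gamma$ over $x$*. It depends continuously on $(x,\gamma)$.

Second, put $\rho(h):=\|h_2\|-|h_1|$. Then

$$\rho(h)>2\|k-h\|\ \Longrightarrow\ a\text{ and }x\text{ are opposed}. \tag{9}$$

Indeed, both $h$ and $k$ then have one negative and one positive spectral value. Since $\|h\|\le\max_i|\lambda_i(h)|$, we also have $[h,k]\le(\|k-h\|-\rho(h))\max_i|\lambda_i(h)|<0$.

**Proposition 3.1**

*(a) The elements linked to $a$ form an open and closed subset of $E_a$.*

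*(b) If $(x,w)$ is linked to $a$, then $a$ and $x$ are not opposed.*

*Proof* (a) The number $\sigma$ is a continuous function on $E_a$. The points $(x,w)$ and $(\xi_a(w,\sigma),w)$ depend continuously on $(x,w)$ and have the same image under $\Theta$. As $\Theta$ is locally one-to-one, they coincide on an open and closed set.

(b) Suppose that $a$ and $x$ are opposed. Lemma 3.2(a), (b) gives a path $(x,w(s))$ in $E_a$ ending at an element with $\sigma=0$. That element is linked by part (a). So $x=a$, which is impossible for opposed points. □

We now show that strictly ordered points are always linked. The last case of the proof uses a potential function, in the spirit of interior-point methods.

**Theorem 3.2** *If $\det(x-a)>0$, then every element $(x,w)\in E_a$ is linked to $a$.*

*Proof* We may assume $a=0$, $F(0)=0$ and $x\in\Omega$. Let $\gamma_1(x)\le\gamma_2(x)$ be the roots of $\det(G(x)-\gamma x)=0$, that is, the spectral values of $Q_{x^{-1/2}}G(x)$. For $(x,w)\in E_0$ and $\gamma=\det w$, the vector $G(x)-\gamma x$ lies in $-\Omega$, is zero, or lies in $\Omega$, by (8). This gives three cases.

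**Case 1** $\gamma>\gamma_2(x)$. These elements are parametrized by the connected set
$$\{(x,\gamma)\mid x\in\Omega,\ \gamma>\max\{0,\gamma_2(x)\}\},$$
so it suffices to find one that is linked. By calmness, $G(\varepsilon_je)/\varepsilon_j$ converges to some $g$ along a sequence $\varepsilon_j\downarrow0$. Fix $\gamma>0$ with $g-\gamma e\in-\Omega$. The elements of level $\gamma$ over $\varepsilon_je$ converge to some $(0,w_0)\in E_0$, which is linked. By Proposition 3.1(a), they are linked for large $j$.

**Case 2** $G(x)=\gamma x$. We call such a point $x$ *central*. By (8), the elements of $E_0$ over $x$ are those with $\det w=\gamma$ or $w\in(0,\infty)Jx$. They form a connected set, which contains elements of Case 1. So all elements over a central point are linked.

**Case 3** $0<\gamma<\gamma_1(x)$. Then $x$ lies in the open set $W:=\{x\in\Omega\mid G(x)\in\Omega\}$. The elements of Case 3 over one component of $W$ form a connected set. By Case 2, it suffices to show that every component of $W$ contains a central point. On $W$ define
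$$d:=\det x,\qquad \omega_i:=\gamma_i(x)\,d,\qquad \psi:=\omega_2+\frac{1+d}{\omega_1^2}.$$
Note that $\omega_1+\omega_2=2\langle x,F(x)\rangle$ and $\omega_1\omega_2=\det x\det G(x)$.

We claim that $\{x\in W\mid\psi(x)\le C\}$ is compact for each $C>0$. On this set,
$$\langle x,F(x)\rangle\le C,\qquad d\le C^3,\qquad \det x\,\det G(x)\ge 1/C .$$
The last inequality shows that the set is closed in $\mathbb R^n$. Suppose that it contains a sequence with $\|x^j\|\to\infty$. Write $x^j=s_je+\tau_ju^j$ with $s_j=\lambda_1(x^j)>0$ and $u^j=(1,\bar x^j_2)$, and assume $u^j\to u$. Since $d$ is bounded, $s_j\to0$ and $\tau_j\to\infty$. From $F(x^j)\in\mathcal K$ and Lemma 3.1(a) we get, for large $j$,
$$C\ge\tau_j\langle u^j,F(x^j)\rangle\ge\tau_j\langle u^j,F(s_je+u^j)\rangle .$$
The last inner product tends to $\langle u,F(u)\rangle>0$. This contradiction proves the claim.

Therefore $\psi$ attains its minimum over a given component at some point $x^*$. From now on, $\gamma_i$, $\omega_i$ and $d$ denote the values at $x^*$. Suppose that $x^*$ is not central, so that $\gamma_1<\gamma_2$. Then $\psi$ is a smooth function of the pair $(x,G(x))$ near $(x^*,G(x^*))$. Let $R=Q_{(x^*)^{1/2}}$, and for $x$ near $x^*$ write
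$$R^{-1}x=e+h,\qquad R^{-1}G(x)=\gamma_1c_1+\gamma_2c_2+k,$$
where $h=k=0$ at $x^*$. Put $z^{(i)}:=2\langle z,c_i\rangle$. Up to terms of second order in $(h,k)$, the increment of $\gamma_i$ is $k^{(i)}-\gamma_ih^{(i)}$, and that of $\log d$ is $h^{(1)}+h^{(2)}$. So the first-order part of $\psi(x)-\psi(x^*)$ is
$$\frac{\omega_2}{\gamma_2}k^{(2)}+\Big(\omega_2+\frac d{\omega_1^2}\Big)h^{(1)}-\frac{2(1+d)}{\gamma_1\omega_1^2}k^{(1)}-\frac{2+d}{\omega_1^2}h^{(2)} .$$
For suitable $\alpha,\beta,t_1,t_2>0$ and $t=t_1c_1+t_2c_2$, this equals
$$\alpha\big(k^{(2)}+t_1^2h^{(1)}\big)-\beta\big(k^{(1)}+t_2^2h^{(2)}\big)=2\langle\alpha c_1-\beta c_2,\ Jk+Q_th\rangle .$$
Since $JR^{-1}J=R/d$, the identities (2) give
$$Jk+Q_th=d^{-1}R\big(F_v(x)-F_v(x^*)\big),\qquad v:=\sqrt d\,R^{-1}t\in\Omega .$$
In view of Remark 2.1(ii), there is thus a vector $b\ne0$ such that
$$\psi(x)-\psi(x^*)=\langle b,F_v(x)-F_v(x^*)\rangle+O\big(\|F_v(x)-F_v(x^*)\|^2\big).$$
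As $F_v$ is a local homeomorphism, for small $\varepsilon>0$ there is $x$ near $x^*$ with $F_v(x)-F_v(x^*)=-\varepsilon b$. Then $\psi(x)<\psi(x^*)$, a contradiction. Hence $x^*$ is central. □

## 4 Global univalence

In this section we prove that every $F_w$ is a homeomorphism of $\mathbb R^n$. We treat injectivity and surjectivity for one cone, and then pass to products.

**Proposition 4.1** *Let $\mathcal K=\mathcal K^n$, $n\ge2$, and let $F$ be admissible. Then $F_w$ is one-to-one for every $w\in\Omega$.*

*Proof* Suppose not. By Remark 2.1(iii), we may assume that $w=e$, $F(0)=0$ and $F_e(x')=0$ for some $x'\ne0$. Put

$$p(x):=G(x)-x=JF_e(x)-2x_1e. \tag{10}$$

Let $\xi(\sigma):=\xi_0(e,\sigma)$. Then $p(\xi(\sigma))=\kappa(\sigma)e$ with $\kappa(\sigma)=\sigma-2\xi(\sigma)_1$, and $p(x')$ is also a multiple of $e$. By uniqueness of lifts, for every point $a=\xi(\sigma)$,

$$(0,e)\text{ is linked to }a,\qquad (x',e)\in E_a\text{ is not linked to }a. \tag{11}$$

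In particular, Theorem 3.2 gives

$$\det(\xi(\sigma)-x')\le0\qquad\text{for all }\sigma. \tag{12}$$

**Step 1** *The behavior of $\xi$ at infinity.* Suppose that $\kappa$ is unbounded. Then some $a=\xi(\sigma)$ satisfies $\det(p(x)-p(a))>0$ for all $x$ on the segment from $0$ to $x'$. The elements of level $1$ over this segment join $(0,e)$ to $(x',e)$ in $E_a$. This contradicts (11) and Proposition 3.1(a).

So $\kappa$ is bounded, and $\xi(\sigma)_1\to\infty$ as $\sigma\to\infty$. For large $\sigma$, the value $\lambda_1(\xi(\sigma))$ is bounded above by (12). It is bounded below by (9) and Proposition 3.1(b). Hence there are points $a^j=\xi(\sigma_j)$ with
$$a^j=s_je+\tau_ju^j,\qquad G(a^j)=a^j+\kappa_je,$$
where $u^j=(1,\bar a^j_2)\to u$, $s_j\to\bar s$, $\kappa_j\to\bar\kappa$ and $\tau_j\to\infty$.

For $x\in\mathbb R^n$ put $h_j=a^j-x$, $k_j=G(a^j)-G(x)$, and
$$\alpha(x):=\bar s-[u,x],\qquad \beta(x):=\bar s+\bar\kappa-[u,G(x)].$$
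Since $\det u^j=0$ and $[u^j,e]=1$, we have, uniformly for bounded $x$,

$$\frac{\det h_j}{2\tau_j}\to\alpha(x),\qquad\frac{\det k_j}{2\tau_j}\to\beta(x),\qquad\frac{[h_j,k_j]}{\tau_j}\to\alpha(x)+\beta(x). \tag{13}$$

Consequently $\det(k_j-\gamma h_j)/(2\tau_j)\to(1-\gamma)(\beta(x)-\gamma\alpha(x))$, uniformly for bounded $(x,\gamma)$.

**Step 2** *Marked points.* Consider the open set
$$O:=\{(x,\gamma)\mid\gamma>0,\ (1-\gamma)(\beta(x)-\gamma\alpha(x))>0\}.$$
Its projection to $\mathbb R^n$ is $V:=\{\alpha>0\}\cup\{\alpha\ne\beta\}$. On a compact subset of $O$, the element of $E_{a^j}$ of level $\gamma$ over $x$ exists for all large $j$. Call $(x,\gamma)\in O$ *marked* if this element is linked to $a^j$ for all large $j$. Proposition 3.1(a), applied on small closed balls in $O$, shows that the marked pairs form an open and closed subset of $O$.

If $\alpha(x)>0$, every pair $(x,\gamma)\in O$ is marked, by (13) and Theorem 3.2. If $\alpha(x)\le0$, the expression defining $O$ is concave in $\gamma$, so the fiber of $O$ over $x$ is an interval. In both cases, being marked does not depend on $\gamma$. The set $V_0$ of marked points $x$ is therefore open and relatively closed in $V$, and it contains the half-space $\{\alpha>0\}$. By (13) and Proposition 3.1(b),

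$$\text{no }x\in V_0\text{ has both }\alpha(x)<0\text{ and }\beta(x)<0. \tag{14}$$

**Step 3** *Every point is marked.* We first show that $\beta>0$ on the hyperplane $\{\alpha=0\}$. Suppose that $\alpha(x)=0>\beta(x)$. Then $x\in V$, and $x$ is a limit of points of $\{\alpha>0\}$. So a neighborhood of $x$ lies in $V_0$, contrary to (14). Thus $\beta\ge0$ on the hyperplane. The hyperplane is invariant under translation by $u$, so Lemma 3.1(a) gives $\beta(x)>\beta(x+u)\ge0$ there.

A boundary point $x$ of $V_0$ lies outside $V$, so $\alpha(x)=\beta(x)\le0$. By (14) and continuity, both values are zero. We have just excluded this. Hence $V_0$ has no boundary, and $V_0=\mathbb R^n$.

**Step 4** *Conclusion.* Take $x=x'$ and a marked pair $(x',\gamma)$. By (12), $\det h_j\le0$, so $\alpha(x')\le0$. As $x'\in V$, it follows that $\beta(x')\ne\alpha(x')$. The vector $k_j-h_j=p(a^j)-p(x')$ is a multiple of $e$, and it tends to $(\beta(x')-\alpha(x'))e\neq0$.

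For large $j$, the concave function $s\mapsto\det(k_j-sh_j)$ is therefore positive at $1$ and at $\gamma$, and hence between them. The corresponding elements over $x'$ join a linked element of $E_{a^j}$ to $(x',e)$. This contradicts (11). □

**Proposition 4.2** *Under the assumptions of Proposition 4.1, $F_w$ maps $\mathbb R^n$ onto $\mathbb R^n$ for every $w\in\Omega$.*

*Proof* By Proposition 4.1, every element of every $E_a$ is linked. So Proposition 3.1(b) shows that, in the notation of Definition 3.1,

$$a\text{ and }x\text{ opposed}\ \Longrightarrow\ \det(k-\gamma h)\le0\quad\text{for all }\gamma>0. \tag{15}$$

Assume $w=e$ and $F(0)=0$, and define $p$ by (10). The range of $F_e$ is open, so it suffices to prove that $F_e$ is proper. Suppose that $\|x^j\|\to\infty$ and $\|F_e(x^j)\|\le C$. Below, $j$ is large and $O(1)$ denotes a quantity bounded in terms of $C$.

By Lemma 3.1(b), both spectral values of $x^j$ tend to infinity in absolute value. Since $F(x^j)=-x^j+O(1)$, the points $0$ and $x^j$ are opposed. Now (15) with $\gamma=1$ gives $|p(x^j)_1|\le\|p(x^j)_2\|\le C$. By (10), $x^j_1=O(1)$. Hence $r_j:=\rho(x^j)\to\infty$.

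We follow the curve $\xi(\sigma):=\xi_{x^j}(e,\sigma)$, along which $p(\xi)_2$ is constant. Let $[0,\sigma_j]$ be the largest initial subinterval of $[0,r_j^2]$ on which $\rho(\xi)\ge\sqrt{r_j}$. At a point of this interval where $|p(\xi)_1|\le C+1$, the points $0$ and $\xi$ are opposed by (9), and then (15) gives $|p(\xi)_1|\le C$. By continuity, $|p(\xi)_1|\le C$ on the whole interval. So $\xi(\sigma)_1=\sigma/2+O(1)$ there.

Since $(\xi(\sigma),e)$ is linked to $x^j$, Proposition 3.1(b) and (9) give $\|\xi(\sigma)_2-x_2^j\|\le\sigma/2+O(1)$. Therefore
$$r_j-\sigma-O(1)\le\rho(\xi(\sigma))\le r_j+O(1)\qquad(0\le\sigma\le\sigma_j).$$
Put $a^j=\xi(\sigma_j)$ and $t_j=a^j_1$. Either $\sigma_j=r_j^2$, or $\rho(a^j)=\sqrt{r_j}$ and $\sigma_j\ge r_j/2$. In both cases,
$$t_j\to\infty,\qquad\rho(a^j)\to\infty,\qquad\rho(a^j)/t_j\to0 .$$
Passing to a subsequence, we have $a^j/t_j\to u\in\partial\mathcal K\setminus\{0\}$ and $p(a^j)\to p^*$.

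Fix $x\in\mathbb R^n$ and $s\in\mathbb R$. By (9), the points $x$ and $a^j$ are opposed for large $j$. Applying (15) with $\gamma=1-s/t_j$ and passing to the limit, we obtain
$$0\ge\det\big(p^*-p(x)+su\big)=\det\big(p^*-p(x)\big)+2s\,[u,p^*-p(x)].$$
Since $s$ is arbitrary, $[u,p(x)]=[u,p^*]$ for every $x$. But $[u,p(u)-p(0)]=\langle u,F(u)-F(0)\rangle>0$ by Lemma 3.1(a), a contradiction. □

**Theorem 4.1** *Let $\mathcal K$ be a product of second-order cones and half-lines, and let $F:\mathbb R^n\to\mathbb R^n$ be admissible. Then $F+Q_w$ is a homeomorphism of $\mathbb R^n$ onto itself for every $w\in\Omega$.*

*Proof* By invariance of domain, it suffices to prove bijectivity. We use induction on the number of factors. For a half-line, $\mathcal Z=\{(h,y)\mid hy\le0\}$. So $F$ is increasing and the claim is clear. A single second-order cone is covered by Propositions 4.1 and 4.2.

Now split off the first factor. Write $x=(x',x'')$, $F=(F',F'')$, $w=(w',w'')$ and $\mathcal Z=\mathcal Z'\times\mathcal Z''$, where the primes denote blocks. If $\Delta x''=0$, then $(\Delta x'',\Delta F'')\in\mathcal Z''$. So (6) shows that $F'(\cdot,x'')$ is admissible for each $x''$. The mapping
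$$x\mapsto\big(F'(x)+Q_{w'}x',\ x''\big)$$
is therefore a continuous bijection of $\mathbb R^n$, and hence a homeomorphism. Given $q=(q',q'')$, the equation $F'(x)+Q_{w'}x'=q'$ thus has a unique solution $x'=\chi(x'')$, and $\chi$ is continuous.

Along the graph of $\chi$ we have $\Delta F'=-Q_{w'}\Delta x'$, so $(\Delta x',\Delta F')\in\mathcal Z'$. By (6) again, $\widetilde F(x''):=F''(\chi(x''),x'')$ is admissible. By induction, $\widetilde F(x'')+Q_{w''}x''=q''$ has exactly one solution. Hence so does $F_w(x)=q$. □

## 5 Uniqueness for CCCP under $H$-differentiability

We now return to problem (1) and prove the main result. The passage from the smoothed equation to the original one follows the weak univalence argument of Gowda and Sznajder [10].

**Theorem 5.1** *Let $\mathcal L$ be a product of circular cones and half-lines. Suppose that $F:\mathbb R^n\to\mathbb R^n$ has, at every $x\in\mathbb R^n$, an $H$-differential whose elements have the Lipschitzian GUS-property on $\mathcal L$. Then the following hold.*

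*(a) For all $a,q\in\mathbb R^n$, problem (1) has at most one solution.*

*(b) $F$ is one-to-one.*

*(c) The set of $(a,q)$ for which (1) is solvable is open, and $S$ is calm at each of its points.*

*Proof* As explained in Sect. 1, we may assume $\mathcal L=\mathcal K$. By Lemma 2.2(a), $F$ is admissible.

(a) By Remark 2.1(iii), we may take $a=q=0$. Put $\Phi_\mu(x):=x-z^+_\mu$, where $z=x-F(x)$. The solutions of (1) are the zeros of $\Phi_0$.

Let $\mu>0$. If $\Phi_\mu(x)=y$, then $x-y=z_\mu^+\in\Omega$ and $F(x)-y=z_\mu^-=\mu(x-y)^{-1}$. So by Lemma 2.1(b), $\Phi_\mu(x)=\Phi_\mu(x')$ implies $F_w(x)=F_w(x')$ for some $w\in\Omega$. By Theorem 4.1, $\Phi_\mu$ is one-to-one, and therefore open.

The zeros of $\Phi_0$ are isolated by (6). Suppose that there are two. Choose disjoint closed balls about them on whose boundaries $\|\Phi_0\|\ge m>0$. For small $\mu$ we have $\|\Phi_\mu-\Phi_0\|<m/2$ on both balls. Then $\|\Phi_\mu\|$ attains its minimum over each ball at an interior point, and this minimum is zero because $\Phi_\mu$ is open. This contradicts the injectivity of $\Phi_\mu$.

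(b) Suppose that $(x-x',F(x)-F(x'))=(X,Y)-(X',Y')$ with both pairs in $\mathcal C$. Then $x$ and $x'$ both lie in $S(x-X,\,Y-F(x))$. So (a) gives

$$\big(x-x',\,F(x)-F(x')\big)\in\mathcal C-\mathcal C\ \Longrightarrow\ x=x'. \tag{16}$$

Since $(h,0)\in\mathcal C-\mathcal C$ for every $h$, the mapping $F$ is one-to-one.

(c) The mapping $(a,z)\mapsto(a,\,z_0^--F(a+z_0^+))$ is continuous, and its range is the domain of $S$. It is one-to-one by (a). By invariance of domain, the range is open and $S$ is continuous on it. For two solvable problems we have

$$(\Delta x-\Delta a,\ \Delta F+\Delta q)\in\mathcal Z. \tag{17}$$

So (6) gives $c\|\Delta x\|\le\|(\Delta a,\Delta q)\|$ for small perturbations of a given $(a,q)$. □

For one circular cone, Proposition 2.1(b) makes the hypothesis explicit.

**Corollary 5.1** *Suppose that $F:\mathbb R^n\to\mathbb R^n$ has at every point an $H$-differential consisting of nonsingular matrices $M$ with*
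$$\langle u,Mu\rangle>0\quad(0\ne u\in\partial\mathcal L_\theta),\qquad\langle v,M^{-1}v\rangle>0\quad(0\ne v\in\partial\mathcal L_\theta^*).$$
*Then $F$ is one-to-one, and every problem (1) over $\mathcal L_\theta$ has at most one solution.*

Next we turn to the properties that motivated [22]. Following [20], $F$ has the *$P$-property* on $\mathcal K$ if $x=x'$ whenever $h=x-x'$ and $y=F(x)-F(x')$ share a Jordan frame and their Jordan product satisfies $h\circ y\preceq0$. It has the *$P_0$-property* if $F+\varepsilon I$ has the $P$-property for all $\varepsilon>0$.

**Corollary 5.2** *Let $\mathcal K$ be a product of second-order cones and half-lines, and let $F$ have an $H$-differential $T_F(x)$ at every $x\in\mathbb R^n$.*

*(a) If every $M\in T_F(x)$ has the Lipschitzian GUS-property for all $x$, then $F$ has the $P$-property.*

*(b) If $M+\varepsilon I$ has the Lipschitzian GUS-property for all $x$, all $M\in T_F(x)$ and all $\varepsilon>0$, then $F$ has the $P_0$-property.*

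*Proof* For $h$ and $y$ as in the definition, both $(h_0^+,y_0^+)$ and $(h_0^-,y_0^-)$ lie in $\mathcal C$. So (a) follows from (16). Part (b) is (a) applied to $F+\varepsilon I$. □

For smooth mappings, the hypothesis of Theorem 5.1 is exactly the condition for stable uniqueness.

**Theorem 5.2** *Let $\mathcal L$ be a product of circular cones and half-lines, and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Then the following statements are equivalent:*

*(a) every Jacobian of $F$ has the Lipschitzian GUS-property on $\mathcal L$;*

*(b) the mapping $(a,q)\mapsto S(a,q)$ is single-valued and locally Lipschitz on its domain.*

*Proof* Again let $\mathcal L=\mathcal K$. Assume (a). By Theorem 5.1, $S$ is single-valued and continuous on its domain. By Proposition 2.1(a) and continuous differentiability, the inequality in (6) holds with one constant for all pairs of points near a given $x$. Now (17) gives (b).

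Assume (b). Let $M$ be the Jacobian at $x$, and let $(h,Mh)\in\mathcal Z$. Given $\eta>0$, choose $(X,Y),(X',Y')\in\mathcal C$ such that $(X'-X,Y'-Y)$ is within $\eta$ of $(h,Mh)$. For $t>0$,
$$x\in S\big(x-tX,\ tY-F(x)\big),\qquad x+th\in S\big(x+th-tX',\ tY'-F(x+th)\big).$$
As $t\downarrow0$, both parameters tend to $(x,-F(x))$, and their distance is at most $t\eta+o(t)$. Hence $\|h\|\le L\eta$, where $L$ is a Lipschitz constant of $S$ near $(x,-F(x))$. So $h=0$, and Proposition 2.1(a) gives (a). □

The following example and remark show the limits of Theorem 5.1.

*Example 5.1* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. By (4), the linear mapping $(t,z)\mapsto(t,\zeta z)$ has the Lipschitzian GUS-property on $\mathcal K^3$ exactly when

$$\operatorname{Re}\zeta>-1\quad\text{and}\quad|\zeta+\tfrac12|>\tfrac12. \tag{18}$$

So the class contains every rotation about the axis through an angle smaller than $\pi$. In particular, $\|(M+I)^{-1}\|$ is unbounded on the class, even among orthogonal matrices.

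Now let $F(t,z)=\big(t,\ \tfrac12z^2-\tfrac13\exp(-z)\big)$, whose Jacobian corresponds to $\zeta=z+\frac13\exp(-z)$. On the half-space $\operatorname{Re}z>-\frac1{10}$ we have $\operatorname{Re}\zeta>-\frac12$. There we also have $\operatorname{Re}\zeta>0$ if $|\operatorname{Im}z|\le1$, and $|\operatorname{Im}\zeta|>\frac12$ otherwise. Thus (18) holds on the half-space, and yet $F(0,i\pi)=F(0,-i\pi)$.

*Remark 5.1* (i) The $P$-property of the Jacobians cannot replace the hypothesis in Theorem 5.1(b). Smyth and Xavier [18] constructed, in some dimension greater than two, a noninjective polynomial mapping $f$ whose Jacobians have no eigenvalue in $[0,\infty)$. Let $M$ be a Jacobian of $F(x_1,x_2)=(x_1,-f(x_2))$. If $h\ne0$ and $Mh$ share a Jordan frame, then $h_2$ is zero or an eigenvector of the lower block of $M$. Hence $\langle h,Mh\rangle>0$, and $M$ has the $P$-property.

(ii) Existence of a solution cannot be asserted in Theorem 5.1, as $F(x)=\arctan x$ on the half-line shows.

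## 6 Final remarks

For mappings on $\mathbb R^n$ and products of circular cones and half-lines, we have shown that the Lipschitzian GUS-property of the $H$-differentials implies global uniqueness, with no condition at infinity. The result holds for all angles $\theta$. Three questions are not settled here.

1. Does Theorem 5.1 hold for the positive semidefinite cone? The construction in Lemma 3.2(b), (c) works in every Euclidean Jordan algebra, but Theorem 3.2 and Sect. 4 use the fact that there are only two spectral values.

2. For uniqueness in (1) with $a=0$, is it enough to assume the hypothesis at the points of $\mathcal L$? This is true for the orthant. Our lifted lines may leave the cone, and Example 5.1 shows that the domain matters.

3. Can the Lipschitzian GUS-property be weakened to the GUS-property in Theorem 5.1(a), (b)? The inequalities (4) may then fail to be strict, while our proof uses the strict monotonicity in Lemma 3.1(a).
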